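# Boosted Lasso for Nondifferentiable Losses

Claude

*Autonomous unpublished manuscript*

**Summary.**
The Boosted Lasso (BLasso) of Zhao and Yu follows the Lasso path by small forward and backward steps, chosen by comparing values of the loss. It therefore runs on nondifferentiable losses such as the hinge and quantile losses, where coordinate descent can get stuck. In this paper, we determine how well it works there. We assume a smooth expected loss and bounded base learners, with no condition on their correlations. Up to logarithms, BLasso with the best step size has worst-case excess risk $B^{3/2}/\sqrt n$ over an $L_1$ ball of radius $B$, against $B/\sqrt n$ for the Lasso. In particular, it can be inconsistent for every step size and stopping time on a problem where the Lasso is consistent. We then show that choosing each step at random among the nearly best ones removes the obstruction. With high probability, the resulting algorithm descends on the unsmoothed Lasso loss and follows the entire Lasso path to accuracy $n^{-1/2}$, up to logarithms, however large the model grows. The results cover infinite classes of trees, and jittering the data once removes the smoothness assumption from the risk bound.

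Keywords: Boosting; Coordinate Descent; Hinge Loss; Lasso; Quantile Regression; Regularization Path; Stability.

## 1. Introduction

The Lasso (Tibshirani, 1996) fits a model by minimizing an empirical loss plus an $L_1$ penalty. Two of its most useful versions have a loss with a kink: the 1-norm support vector machine (Zhu et al., 2003) and penalized quantile regression (Belloni and Chernozhukov, 2011). The kink does little statistical harm, because taking expectations usually smooths it out.

Boosting builds a model by changing one coefficient at a time (Friedman, 2001). Its small-step version, Forward Stagewise Fitting (FSF), often resembles the Lasso (Efron et al., 2004). Zhao and Yu (2004, 2007) added a backward step and proved that the resulting BLasso path converges to the Lasso path for smooth, strictly convex losses. They noted that BLasso could stall on the hinge loss, found that it did not in an experiment, and left the matter open.

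The same question arises for coordinate descent in general. A convex function with kinks can be minimal along every coordinate at a point far from its minimum, and the classical theory excludes this by assumption (Tseng, 2001). Such methods are nevertheless used for absolute and quantile losses (Wu and Lange, 2008; Kim and Basu, 2025; Naik and Kundu, 2026). Kim and Basu find empirically that a small random nudge helps. Guarantees are available if one smooths the loss (Yi and Huang, 2017; Tan et al., 2022) or adds dual variables (Fercoq, 2018). Zhang et al. (2017) and Jin et al. (2018) use noise to escape traps that are present in an empirical loss but absent from its expectation. Their conditions depend polynomially on the dimension, which rules out the large dictionaries used in Boosting.

In this paper, we settle the question for BLasso and propose **Randomized BLasso**, which replaces the best step by a random, nearly best one. With logarithms and the smoothness constant omitted, the results are as follows.

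| Method | Excess risk over the $L_1$ ball of radius $B$ | Consistent for |
|---|---|---|
| Exact Lasso (known) | $B/\sqrt n$ | $B\ll n^{1/2}$ |
| BLasso, best step size | $B^{3/2}/\sqrt n$, upper and lower bound | $B\ll n^{1/3}$ |
| Randomized BLasso | $B/\sqrt n$ | $B\ll n^{1/2}$ |

The last line follows from our main result, Theorem 1, which concerns the whole regularization path. Its proof rests on one observation: along the path of an algorithm that depends only mildly on each data point, the empirical loss is as smooth as the expected loss, up to a constant factor. We establish this with tools from differential privacy, which are credited in Section 4.

Section 2 gives the setting and reviews BLasso. Section 3 introduces Randomized BLasso and states the main theorem, and Section 4 explains the randomized step. Section 5 derives risk bounds. Section 6 gives matching upper and lower bounds for the original BLasso. Section 7 treats nonparametric learning, and Section 8 concludes. The proofs are in the Appendix.

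## 2. The Lasso and Boosted Lasso

### 2.1. Lasso with a nondifferentiable loss

Let $Z_1,\dots,Z_n$, $n\ge2$, be independent but not necessarily identically distributed. For $\beta\in\mathbb R^p$, define the empirical loss, the risk and the Lasso loss by

$$L_n(\beta)=\frac1n\sum_{i=1}^nL(Z_i;\beta),\qquad R(\beta)=E\,L_n(\beta),\qquad \Gamma(\beta;\lambda)=L_n(\beta)+\lambda\|\beta\|_1 .$$

We write $1_j$ for the $j$th standard basis vector, $C$ for absolute constants, and

$$\ell=\log(4pn^3).$$

Unless stated otherwise, we assume the following for all $z,\beta,j$ and $s$.

**(A1)** $L(z;\cdot)$ is nonnegative and convex, and $|L(z;\beta+s1_j)-L(z;\beta)|\le|s|$.

**(A2)** $R$ is finite, and $R(\beta+s1_j)+R(\beta-s1_j)-2R(\beta)\le Ms^2$ for a known $M\ge1$.

We speak of the *linear case* when $L(Z_i;\beta)=\phi(Y_i,X_i\beta)$, where $|X_{ij}|\le1$ and $\phi\ge0$ is convex and 1-Lipschitz in its second argument. The columns of $X$ are the base learners.

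For quantile regression, (A2) holds for every fixed or random design if the density of $Y_i$ given $X_i$ is at most $M$. For the hinge loss, it holds if $P(|1-Y_iX_i\beta|\le t)\le2Mt$ for all $\beta$ and $t>0$. Section 7 shows how to do without (A2).

We say that $\beta$ is a **$\delta$-solution at $\lambda$** if

$$\Gamma(\beta;\lambda)\le\Gamma(b;\lambda)+\delta\|b-\beta\|_1\quad\text{for all }b\in\mathbb R^p. \tag{1}$$

Equivalently, $\beta$ exactly minimizes $\Gamma(b;\lambda)+a\cdot b$ for some $a$ with $\|a\|_\infty\le\delta$, so the Lasso optimality conditions hold to within $\delta$. Sampling noise typically perturbs these conditions by $\sqrt{\log p/n}$, which is therefore the accuracy to aim for.

Two facts will be used repeatedly. By (A1), the zero vector is an exact solution at $\lambda=1$. Also, a $\delta$-solution at $\lambda$ is a $(\delta+|\lambda-\lambda'|)$-solution at $\lambda'$.

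### 2.2. Boosted Lasso

Fix a step size $\epsilon>0$ and a tolerance $\xi\ge0$. A *step* adds $\pm\epsilon1_j$ to $\beta$, and it is *backward* if it lowers $\|\beta\|_1$.

In our normalization, BLasso starts at $\beta^0=0$ and $\lambda^0=1$. If some backward step lowers $\Gamma(\cdot;\lambda^t)$ by more than $\xi$, it takes the best such step and leaves $\lambda$ unchanged. Otherwise it takes a *forward* step, namely the step that minimizes $L_n$, and sets

$$\lambda^{t+1}=\min\Big\{\lambda^t,\ \frac{L_n(\beta^t)-L_n(\beta^{t+1})}{\epsilon}\Big\}.$$

It stops when $\lambda^{t+1}\le0$, and we discard that last step. For $0\le\lambda<1$, the BLasso solution $\hat\beta_\lambda$ is the iterate $\beta^t$ with $\lambda^t>\lambda\ge\lambda^{t+1}$. We put $\hat\beta_1=0$.

## 3. Randomized Boosted Lasso

The algorithm takes a *schedule* $\delta_1\ge\dots\ge\delta_K$ of numbers from $\{1/2,1/4,1/8,\dots\}$ with sum at most 1. Stage $k$ uses

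$$\lambda_k=1-\delta_1-\dots-\delta_k,\qquad \epsilon_k=\frac{\delta_k}{M},\qquad \eta_k=\frac{2\ell}{n\delta_k}.$$

**Randomized Boosted Lasso**

*Step 1 (initialization).* Set $\beta=\hat\beta^{(0)}=0$ and $k=1$.

*Step 2 (move or relax).* Give each of the $2p$ steps $\pm\epsilon_k1_j$ the score

$$\frac{\Gamma(\beta;\lambda_k)-\Gamma(\beta\pm\epsilon_k1_j;\lambda_k)}{\epsilon_k},$$

and give one further option, "relax", the score $2\delta_k$. Draw one of these $2p+1$ options with probability proportional to $\exp(\ell\cdot\text{score}/\delta_k)$. If a step is drawn, take it. If "relax" is drawn, record $\hat\beta^{(k)}=\beta$ and increase $k$ by one.

*Step 3 (iteration).* Repeat Step 2 until stage $K$ is complete. Each iteration of stage $k$ is charged $\eta_k^2$. Stop early if the next iteration would bring the total charge above the *budget* $\rho=1/(9\log n)$.

An iteration uses the same $2p$ loss differences as an iteration of BLasso. The algorithm has the following properties (see the Appendix for the proof).

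**Lemma 1.** *For any schedule, the following hold with probability at least $1-3/n$.*

*(a) Every step taken in stage $k$ lowers $\Gamma(\cdot;\lambda_k)$ by at least $\epsilon_k\delta_k$.*

*(b) Every recorded $\hat\beta^{(k)}$ is an $8\delta_k$-solution at $\lambda_k$.*

Part (a) says that the algorithm never goes uphill, so it does not climb out of traps as simulated annealing would. Part (b) says that it is nevertheless not trapped when it relaxes $\lambda$.

It remains to show that the budget suffices. We say that an algorithm is *stopped at $2B$* if it is halted at its first iterate with $\|\beta\|_1\ge2B$, should there be one.

**Theorem 1.** *On the event of Lemma 1, the following hold.*

*(a) (Fixed step size.) Let $A\ge1$, and use $1/\delta$ stages with $\delta_k=\delta$, where*

$$\delta\ge3\,(MA\log n)^{1/4}\sqrt{\ell/n}. \tag{2}$$

*If $L_n(0)\le A$, the algorithm completes all stages within $2MA/\delta^2$ iterations. Hence, for every $\lambda\in[0,1]$, it records a $9\delta$-solution at $\lambda$.*

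*(b) (Proportional step size.) Let $B\ge1$, let $\theta$ be a power of $1/2$, and let $\lambda_*=2^{-m_*}$ with $m_*\ge1$. For each $m=1,\dots,m_*$, use $1/\theta$ stages with $\delta_k=\theta2^{-m}$. Suppose that*

$$\theta^4\lambda_*^3\ge3000\,MB\,\ell^2\log n/n^2. \tag{3}$$

*Then the algorithm stopped at $2B$ is never halted by the budget, and it uses at most $138MB/(\theta^2\lambda_*)$ iterations. Every recorded $\hat\beta^{(k)}$ is an $8\theta\lambda_k$-solution at $\lambda_k$.*

Part (a) has no condition on the sparsity or norm of the solutions, and $p$ enters only through its logarithm. The accuracy is within a factor $(\log n)^{1/4}$ of the order $\sqrt{\ell/n}$.

Part (b) goes below that level. For $\lambda_*$ of order $\sqrt{\ell/n}$, condition (3) allows $\theta\to0$ whenever $MB\sqrt{\ell/n}\,\log n\to0$. Up to the factor $\log n$, this is the usual range for consistency of the Lasso. The iteration count also has the order $MB/\lambda_*$ familiar from smooth losses.

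## 4. The Randomized Step

We now explain why descent along coordinates can fail and why randomness prevents it. Define the *roughness* of the empirical loss at $\beta$ by

$$D_\epsilon(\beta)=\max_j\frac1n\sum_{i=1}^nU_{ij},\qquad U_{ij}=\frac{L(Z_i;\beta+\epsilon1_j)+L(Z_i;\beta-\epsilon1_j)-2L(Z_i;\beta)}{\epsilon}. \tag{4}$$

For the hinge and quantile losses, only observations within $\epsilon$ of the kink contribute. Each of them can resist a step in both directions. The next lemma shows that this is the only obstacle.

**Lemma 2.** *Let $\beta\in\epsilon\mathbb Z^p$ and $\lambda\ge0$. If no step lowers $\Gamma(\cdot;\lambda)$ by more than $\epsilon\gamma$, then $\beta$ is a $(\gamma+D_\epsilon(\beta))$-solution at $\lambda$.*

By (A1) and (A2), for any nonrandom $\beta$,

$$0\le U_{ij}\le2,\qquad \sum_iE\,U_{ij}\le nM\epsilon. \tag{5}$$

So the roughness is small at a point chosen without looking at the data. An iterate, however, is chosen by looking at the data, and the fitting can pull observations onto the kink. Section 6 shows that greedy steps can do exactly this. Randomized steps do not.

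**Lemma 3.** *With probability at least $1-9/(4n)$, every iteration performed in any stage $k$ of Randomized BLasso starts from a point with $D_{\epsilon_k}(\beta)\le5\delta_k$.*

The idea is as follows. One observation changes the logarithmic weights in Step 2 by at most $\eta$, which is about $1/(n\delta)$. These effects add in squares over about $1/\delta^2$ iterations, for a total of about $1/(n^2\delta^4)$. When this is small, knowing the entire run at most doubles the chance that a given observation lies near the kink. This gives the threshold $\delta\approx n^{-1/2}$.

The tools are known. Step 2 is the exponential mechanism of McSherry and Talwar (2007), which Talwar et al. (2015) used to select coordinates for a private Lasso. Our divergence bound follows Bun and Steinke (2016), with a budget as in Feldman and Zrnic (2021). That stability of this kind limits overfitting is due to Dwork et al. (2015) and Bassily et al. (2016). We reveal the observations one at a time, as in Rogers et al. (2016), and we exploit small means, as in Feldman and Steinke (2017).

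What is new is the quantity to which these tools are applied. The standard use would be to show that the *first* differences of $L_n$ are within $\delta$ of those of $R$. That needs a budget of order $\delta^2$ and yields only $\delta\approx n^{-1/3}$. By Lemma 2 it is enough to control the *second* differences. These are nonnegative and matter only up to a constant factor, so a nearly constant budget suffices.

## 5. Prediction and Sparse Estimation

Consider the linear case. In the spirit of Greenshtein and Ritov (2004), define the excess risk over the $L_1$ ball of radius $B\ge1$ by

$$\mathcal E_B(\beta)=R(\beta)-\min_{\|b\|_1\le B}R(b).$$

The exact constrained Lasso has $\mathcal E_B\le CB\sqrt{\ell/n}$ with high probability, by (9) below. For squared error, this is the minimax order when $p$ is large (Raskutti et al., 2011).

**Theorem 2.** *Consider the linear case. In (a) and (b), let $\hat\beta$ be the last iterate of Randomized BLasso stopped at $2B$, or $\hat\beta=0$ if the prescribed schedule does not exist.*

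*(a) Use the proportional schedule with $\theta=1/64$ and the smallest $\lambda_*\ge\sqrt{\ell/n}$ that satisfies (3). With probability at least $1-4/n$, there are at most $CMB\sqrt{n/\ell}$ iterations and*

$$\mathcal E_B(\hat\beta)\le CB\sqrt{\ell/n}\,\Big[1+\big(MB\sqrt{\ell/n}\,\log n\big)^{1/3}\Big].$$

*(b) Use the fixed schedule with the smallest $\delta$ that satisfies (2). With probability at least $1-4/n-P(L_n(0)>A)$,*

$$\mathcal E_B(\hat\beta)\le CB\,(MA\log n)^{1/4}\sqrt{\ell/n}.$$

*(c) Run a fixed schedule satisfying (2) to its end, and fix $k$ with $\lambda=\lambda_k\ge16(\delta+\sqrt{\ell/n})$. Let $\beta^*$ minimize $R$ and have support $S$ of size $s_0\ge1$. Suppose that, for some $\kappa>0$,*

$$R(\beta^*+\Delta)-R(\beta^*)\ge\kappa\|\Delta\|_1^2/s_0$$

*whenever $\|\Delta\|_1=2\lambda s_0/\kappa$ and $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. Then, with the probability stated in (b),*

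$$\|\hat\beta^{(k)}-\beta^*\|_1\le2\lambda s_0/\kappa,\qquad R(\hat\beta^{(k)})-R(\beta^*)\le3\lambda^2s_0/\kappa .$$

The hypothesis in (c) is the usual combination of margin and compatibility conditions for the exact Lasso (Bühlmann and van de Geer, 2011, Chapter 6). The algorithm adds no restriction of its own on $s_0$.

## 6. The Limits of the Greedy Step

We now return to the original BLasso. Its iterates lie on a lattice, and a coarse lattice has too few points for any of them to be very rough.

**Theorem 3.** *(a) Fix $\epsilon>0$ and $\xi\ge0$. With probability at least $1-1/n$, for all $\lambda\in(0,1]$ the BLasso solution $\hat\beta_\lambda$ exists and is a $\delta$-solution at $\lambda$, where*

$$\delta=2M\epsilon+\frac\xi\epsilon+\frac{2\ell}{n}\Big(1+\frac{\|\hat\beta_\lambda\|_1}{\epsilon}\Big). \tag{6}$$

*(b) In the linear case, let $B\ge1$, $\ell\le n$, $\xi=0$ and $\epsilon=\sqrt{B\ell/(Mn)}$. With probability at least $1-2/n$, the last iterate $\hat\beta$ of BLasso stopped at $2B$ satisfies*

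$$\mathcal E_B(\hat\beta)\le CB^{3/2}\sqrt{M\ell/n}.$$

For bounded $B$, the unmodified BLasso thus attains the rate of the Lasso. Unlike the bounds for smooth losses, (6) deteriorates as $\epsilon\to0$. For growing $B$ there is an extra factor $\sqrt B$, and no tuning removes it.

**Theorem 4.** *Let $\phi(y,u)=(y-u)^+$, the hinge loss with margin $y$, and let $4\le B=B_n\le n^{1/3}$. There are distributions of i.i.d. data in the linear case, with $p=n^3+3$, $M=1$ and $R(0)\le1$, for which the following holds with probability tending to one. For every $\epsilon>0$, every $\xi\ge0$ and every way of breaking ties, every iterate of BLasso satisfies*

$$\mathcal E_B(\beta^t)\ge2^{-10}B^{3/2}/\sqrt n .$$

For these distributions, the two theorems match up to a factor of order $\sqrt{\log n}$. At $B=n^{1/3}$, the excess risk of BLasso stays above a constant. On the same data, that of Randomized BLasso is $n^{-1/6}$ up to logarithms, even with a fixed step size.

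In the construction, one useful base learner has many near copies. Each copy also improves the fit at a single observation, so the greedy rule prefers the copies. In this way it moves about $\sqrt{nB}$ observations onto the kink, where they block two other base learners that are needed. No backward step occurs, so FSF follows the same path for as long as it can lower the loss.

## 7. Randomized Boosted Lasso for Nonparametric Learning

Assumption (A2) can fail, for example for the hinge loss with trees as base learners. It can be restored by jittering the data once, before the algorithm starts.

**Corollary 1.** *Consider the linear case with finite risk, without assuming (A2). Let $B\ge1$, and suppose that $\nu=B(\log n)^{1/4}\sqrt{\ell/n}\le1$. Draw $V_1,\dots,V_n$ independently and uniformly from $[-\nu,\nu]$. Run the algorithm of Theorem 2(a) on the losses $\phi(Y_i,X_i\beta+V_i)$ with $M=1/\nu$. With probability at least $1-4/n$, the excess risk for the original loss satisfies*

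$$\mathcal E_B(\hat\beta)\le CB(\log n)^{1/4}\sqrt{\ell/n}.$$

The number of base learners may also be infinite. Consider a countable class of binary-valued learners with VC dimension $d$, such as classification trees of a given size. By Sauer's lemma, the class produces at most $(n+1)^d$ distinct columns on the observed inputs. We run the algorithm on one representative of each. Merging the coefficients of identical columns preserves $L_n$ and increases neither norm of $b$ in (1). A $\delta$-solution among the representatives is therefore a $\delta$-solution for the whole class.

Suppose that (A2) holds conditionally on the inputs, as it does for quantile regression with a bounded conditional density and for any jittered loss. Applying Theorem 1 conditionally gives the same path guarantees with $p=(n+1)^d$. The deviation bound (9) also holds with this $p$, since its symmetrization step conditions on the data. Hence Theorem 2(a), Theorem 2(b) and Corollary 1 hold as well, with an infimum in the definition of $\mathcal E_B$.

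## 8. Discussion and Concluding Remarks

Our results have some limits. Theorem 4 is a worst-case statement, and it does not say that BLasso fails on benign designs. Step 2 is as costly as an exhaustive search for the best base learner, and we have not analyzed heuristic tree growing in its place. The constants are not optimized, and we make no claim of practical superiority over methods that smooth the loss. Finally, we do not know whether the factor $(\log n)^{1/4}$ in (2) is needed.

The main contributions are the following.

(a) With a randomized choice of steps, forward and backward descent follows the whole Lasso path for any convex Lipschitz loss with a smooth risk. The accuracy is near the level of sampling noise, whatever the correlations among the base learners and the size of the model.

(b) For the original BLasso, the worst-case excess risk is $B^{3/2}/\sqrt n$ up to logarithms. Its range of consistency ends at $B\approx n^{1/3}$, and randomization restores the range $B\ll n^{1/2}$ of the Lasso.

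(c) After jittering, the Lasso rate is attained up to a factor $(\log n)^{1/4}$ with no smoothness assumption, including for the hinge loss with infinitely many trees.

## A. Appendix: Proofs

We prove Lemmas 2 and 3 first, since Lemma 1 depends on them.

PROOF. (Lemma 2) Let $g$ be a subgradient of $L_n$ at $\beta$, and let $\sigma=\pm1$. By convexity and (4),

$$\sigma g_j\ge\frac{L_n(\beta)-L_n(\beta-\sigma\epsilon1_j)}{\epsilon}\ge\frac{L_n(\beta+\sigma\epsilon1_j)-L_n(\beta)}{\epsilon}-D_\epsilon(\beta).$$

Put $T_j(\sigma)=(|\beta_j+\sigma\epsilon|-|\beta_j|)/\epsilon$. The hypothesis then gives

$$\sigma g_j+\lambda T_j(\sigma)\ge-\gamma-D_\epsilon(\beta).$$

Because $\beta_j\in\epsilon\mathbb Z$, the number $T_j(\sigma)$ is the one-sided derivative of $|\cdot|$ at $\beta_j$ in direction $\sigma$. For any $b$, let $\sigma_j$ be the sign of $b_j-\beta_j$. Convexity yields

$$\Gamma(b;\lambda)-\Gamma(\beta;\lambda)\ge\sum_j|b_j-\beta_j|\big(\sigma_jg_j+\lambda T_j(\sigma_j)\big)\ge-\big(\gamma+D_\epsilon(\beta)\big)\|b-\beta\|_1 .\qquad\square$$

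PROOF. (Lemma 3) Let $\omega$ be the complete sequence of options drawn. The iterates, the stages and the decision to stop depend only on the options drawn so far. Each iteration is charged at least $1/n^2$ and $\rho\le1$, so there are at most $n^2$ iterations. Thus $\omega$ ranges over a finite set that does not depend on the data $z$, and its probability $\pi(\omega\mid z)$ is always positive.

*The effect of one observation.* Let the data sets $z$ and $z'$ differ in one observation. Consider an iteration of stage $k$ with a given past, and let $P$ and $P'$ be the two distributions of the next option. By (A1), corresponding scores differ by at most $2/n$, so the logarithmic weights differ by at most $\eta_k$. Hence $\log(P/P')$ takes values in an interval of length $2\eta_k$. Its mean under $P'$ is nonpositive, by Jensen's inequality. For $q\ge1$, Hoeffding's lemma gives

$$E_{P'}(P/P')^q\le\exp(q^2\eta_k^2/2).$$

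The running product of the factors $(P/P')^q\exp(-q^2\eta_k^2/2)$ is therefore a supermartingale under $z'$. Since the total charge never exceeds $\rho$,

$$\sum_\omega\pi(\omega\mid z)^q\,\pi(\omega\mid z')^{1-q}\le\exp(q^2\rho/2). \tag{7}$$

*Likelihood ratios.* Define

$$\pi_i(\omega)=P(\omega\mid Z_1,\dots,Z_i),\qquad \Lambda_i=\pi_i(\omega)/\pi_{i-1}(\omega).$$

Let $Z'$ be the data $Z$ with $Z_i$ replaced by an independent copy. Given $Z_1,\dots,Z_i$, the conditional means of $\pi(\cdot\mid Z)$ and $\pi(\cdot\mid Z')$ are $\pi_i$ and $\pi_{i-1}$. The function $(x,y)\mapsto x^qy^{1-q}$ is jointly convex for $x,y>0$. So (7) and Jensen's inequality give

$$E\,\Lambda_i^{q-1}=E\sum_\omega\pi_i(\omega)^q\,\pi_{i-1}(\omega)^{1-q}\le\exp(q^2\rho/2).$$

Take $q=(\log2)/\rho>1$. By Markov's inequality,

$$P(\Lambda_i>2)\le2\exp\Big(-\frac{(\log2)^2}{2\rho}\Big)\le\frac2{n^2}. \tag{8}$$

*Second differences.* Fix a value of $\omega$, one of its iterations and a coordinate $j$. This fixes the stage $k$ and the starting point $\beta$. Define $U_{ij}$ by (4) with this $\beta$ and $\epsilon=\epsilon_k$. Let $u_i$ be the mean of $U_{ij}$ under the unconditional law of $Z_i$, with $\beta$ held fixed. By (5), $\sum_iu_i\le n\delta_k$.

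By Bayes' rule and independence, the law of $Z_i$ given $(\omega,Z_1,\dots,Z_{i-1})$ has density $\Lambda_i$ with respect to its unconditional law. The variable $\tilde U_i=U_{ij}I(\Lambda_i\le2)$ is a function of $(\omega,Z_1,\dots,Z_i)$. Since $U_{ij}\ge0$,

$$E[\tilde U_i\mid\omega,Z_1,\dots,Z_{i-1}]\le2u_i .$$

Using $e^{x/2}\le1+x$ on $[0,2]$ and conditioning successively, we obtain

$$E\Big[\exp\Big(\tfrac12\sum_i\tilde U_i\Big)\Bigm|\omega\Big]\le\prod_i(1+2u_i)\le\exp(2n\delta_k).$$

Hence $\sum_i\tilde U_i\le4n\delta_k+2\ell$, except with conditional probability at most $e^{-\ell}$. A union bound over iterations and coordinates costs at most $n^2pe^{-\ell}=1/(4n)$, for every $\omega$.

By (8), all $\Lambda_i$ are at most 2 except with probability $2/n$, and then $\tilde U_i=U_{ij}$. Outside these two events,

$$D_{\epsilon_k}(\beta)\le4\delta_k+2\ell/n=(4+\eta_k)\delta_k\le5\delta_k,$$

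because $\eta_k^2\le\rho\le1$ for any iteration that is performed. $\square$

PROOF. (Lemma 1) An option whose score is more than $\delta_k$ below the best score has probability at most $e^{-\ell}$. The probability of ever drawing such an option is at most $2pn^2e^{-\ell}=1/(2n)$. Suppose that none is drawn and that the event of Lemma 3 holds.

The best score is at least $2\delta_k$, so any step drawn has score at least $\delta_k$. This is (a). If "relax" is drawn, all scores are at most $3\delta_k$. Also $\beta\in\epsilon_k\mathbb Z^p$, since the earlier step sizes are multiples of $\epsilon_k$. Lemmas 2 and 3 now give (b). $\square$

PROOF. (Theorem 1) In each part we bound the number of iterations, counting also an iteration refused for lack of budget. We then check that their total charge is below $\rho$, so that none was refused.

(a) The current Lasso loss starts at $L_n(0)\le A$, is nonnegative, and does not increase when $\lambda$ is relaxed. Each step lowers it by at least $\delta^2/M$. There are thus at most $MA/\delta^2+1/\delta\le2MA/\delta^2$ iterations. By (2), their charge is at most

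$$\frac{8MA\ell^2}{n^2\delta^4}\le\frac{8}{81\log n}<\rho.$$

Every $\lambda\in[0,1]$ is within $\delta$ of some $\lambda_k$, so the last claim follows from Lemma 1(b).

(b) The schedule satisfies $\delta_{k-1}\le2\delta_k$ and $\delta_k\le\theta\lambda_k$. By Lemma 1(b), stage $k$ therefore starts from a $17\delta_k$-solution at $\lambda_k$, of norm less than $2B$. Suppose that after $N$ steps of this stage the iterate still has norm less than $2B$. By Lemma 1(a) and (1),

$$N\epsilon_k\delta_k\le17\delta_k\cdot4B.$$

So the stage has at most $68MB/\delta_k+1\le69MB/\delta_k$ iterations. Summing geometric series,

$$\sum_k\delta_k^{-1}\le\frac{2}{\theta^2\lambda_*},\qquad\sum_k\delta_k^{-3}\le\frac{8}{7\theta^4\lambda_*^3}.$$

The first bound gives the iteration count. The second bounds the charge by $316MB\ell^2/(n^2\theta^4\lambda_*^3)$, which is below $\rho$ by (3). The accuracy claim is Lemma 1(b). $\square$

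PROOF. (Theorem 2) We use a standard deviation bound for the linear case (see Bühlmann and van de Geer, 2011, Chapter 14). For fixed $\beta^\circ$ and $r>0$, with probability at least $1-1/n$,

$$\sup_{\|\beta-\beta^\circ\|_1\le r}\big|(L_n-R)(\beta)-(L_n-R)(\beta^\circ)\big|\le8r\sqrt{\ell/n}. \tag{9}$$

Indeed, symmetrization and contraction bound the mean of the supremum by $4r\sqrt{2\log(2p)/n}$, and the bounded differences inequality adds $r\sqrt{2\log n/n}$.

Next, let $\beta$ be a $\gamma$-solution at $\lambda$ with $\|\beta\|_1<2B$, and suppose that $\Gamma(\hat\beta;\lambda)\le\Gamma(\beta;\lambda)$. By (1), for every $b$ with $\|b\|_1\le B$,

$$L_n(\hat\beta)-L_n(b)\le\lambda(B-\|\hat\beta\|_1)+3B\gamma. \tag{10}$$

(a) Suppose that the norm reaches $2B$ in stage $k$. Apply (10) at $\lambda_k$ with $\beta=\hat\beta^{(k-1)}$ and $\gamma=17\theta\lambda_k$. The right side is at most $(51\theta-1)\lambda_kB\le0$. If the norm never reaches $2B$, then $\hat\beta$ is an $8\theta\lambda_*$-solution at $\lambda_*$, and (10) gives the bound $2B\lambda_*$.

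In both cases $\|\hat\beta\|_1\le3B$. So (9) with $\beta^\circ=0$ and $r=3B$ yields

$$\mathcal E_B(\hat\beta)\le2B\lambda_*+48B\sqrt{\ell/n}.$$

Finally, $\lambda_*\le C\sqrt{\ell/n}+C(MB\ell^2\log n/n^2)^{1/3}$, which gives the stated bound. The iteration count comes from Theorem 1(b). If no admissible $\lambda_*\le1/2$ exists, the claim follows from $\mathcal E_B(0)\le B$.

(b) The argument is the same, with $\gamma=9\delta$ and final value $\lambda_K=0$. It gives $\mathcal E_B(\hat\beta)\le27B\delta+48B\sqrt{\ell/n}$.

(c) Put $r=2\lambda s_0/\kappa$, and apply (9) with $\beta^\circ=\beta^*$. The point $\hat\beta^{(k)}$ minimizes a convex function $F(b)=\Gamma(b;\lambda)+a\cdot b$ with $\|a\|_\infty\le8\delta$. Hence $F\le F(\beta^*)$ on the segment from $\beta^*$ to $\hat\beta^{(k)}$. For a point $\beta^*+\Delta$ of this segment with $\|\Delta\|_1\le r$, it follows that

$$0\le R(\beta^*+\Delta)-R(\beta^*)\le\frac{\lambda r}2+\lambda\big(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\big)\le\frac{3\lambda r}2. \tag{11}$$

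If $\|\Delta\|_1=r$, then (11) implies $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$. The hypothesis then bounds the risk difference below by $\kappa r^2/s_0=2\lambda r$, which contradicts (11). So the whole segment lies within distance $r$ of $\beta^*$, and (11) applies to its endpoint. $\square$

PROOF. (Corollary 1) The jittered problem is again of the linear type, with response $(Y_i,V_i)$. The function $u\mapsto E\,\phi(y,u+V_i)$ has derivative $[\phi(y,u+\nu)-\phi(y,u-\nu)]/(2\nu)$, which is $(1/\nu)$-Lipschitz. So (A2) holds with $M=1/\nu$, and

$$MB\sqrt{\ell/n}\,\log n=(\log n)^{3/4}.$$

Theorem 2(a) bounds the jittered excess risk by $C\nu$. Jittering changes the risk of any $\beta$ by at most $\nu$. $\square$

PROOF. (Theorem 3) (a) By the definition of $\lambda^{t+1}$, every retained step of BLasso satisfies

$$\Gamma(\beta^{t+1};\lambda^{t+1})\le\Gamma(\beta^t;\lambda^{t+1})\le\Gamma(\beta^t;\lambda^t). \tag{12}$$

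A run with bounded iterates is finite. Indeed, it visits finitely many lattice points, so $\lambda^t$ is eventually constant. From then on no step raises $\Gamma$ and each backward step strictly lowers it, so there are finitely many backward steps. Each forward step strictly lowers $L_n$, so the run ends. By (12), $\|\beta^t\|_1\le L_n(0)/\lambda$ as long as $\lambda^t>\lambda$. Hence $\hat\beta_\lambda$ exists for every $\lambda>0$.

Let $\hat\beta_\lambda=\beta^t$, so that $\lambda^t>\lambda\ge\lambda^{t+1}$. No step from $\beta^t$ lowers $L_n$ by more than $\epsilon\lambda^{t+1}\le\epsilon\lambda$. No backward step was accepted, so each one changes $L_n$ by at least $\epsilon\lambda^t-\xi$. Thus no step lowers $\Gamma(\cdot;\lambda)$ by more than $\xi$, and Lemma 2 applies with $\gamma=\xi/\epsilon$. This includes $\lambda=0$ if the run ends.

It remains to bound the roughness. For fixed $\beta$ and $j$, (5) and $e^{x/2}\le1+x$ give

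$$P\Big(\sum_iU_{ij}>2nM\epsilon+2x\Big)\le e^{-x}.$$

At most $(2p)^m$ lattice points have norm $m\epsilon$. Use $x=(m+1)\ell$ for these points. The total failure probability is at most

$$\sum_{m\ge0}p(2p)^me^{-(m+1)\ell}\le1/n.$$

Otherwise $D_\epsilon(\beta)\le2M\epsilon+(2\ell/n)(1+\|\beta\|_1/\epsilon)$ on the whole lattice, which gives (6).

(b) On this event, every BLasso solution of norm less than $2B$ is a $\gamma$-solution with $\gamma=8\sqrt{MB\ell/n}$. If the norm first reaches $2B$ at time $t$, apply (10) with $\lambda=\lambda^t$ and $\beta=\hat\beta_\lambda$. This $\beta$ is an earlier iterate, and $\Gamma(\beta^t;\lambda)\le\Gamma(\beta;\lambda)$ by (12). If the norm never reaches $2B$, the run ends, and we apply (10) with $\lambda=0$ and $\beta=\hat\beta$.

In both cases $L_n(\hat\beta)-L_n(b)\le3B\gamma$. Since $\epsilon\le B$, we have $\|\hat\beta\|_1\le3B$, and (9) completes the proof. $\square$

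PROOF. (Theorem 4) *The distribution.* Put $a=\frac12\sqrt{B/n}$, so that $a\to0$ and $na\to\infty$. Throughout, $n$ is large. For each observation, draw independently:

- a type $T\in\{1,2,3\}$, with $P(T=1)=a$ and $P(T=2)=a/64$;
- a fair sign $W$;
- a label $Q$, uniform on $\{1,\dots,n^3\}$.

Given these, $Y$ is uniform on $[B/4,B/2]$ if $T\le2$, and uniform on $[a/4-1,\,a/4]$ if $T=3$. The base learners are

$$\begin{aligned}
h_0&=I(T=1)+n^{-2}I(T=2,\,W=1),\\
h_q&=I(T=1)+\tfrac12I(T=3,\,Q=q),\qquad q=1,\dots,n^3,\\
g_\pm&=I(T=2)\pm W\,I(T=3).
\end{aligned}$$

They are bounded by 1, and the conditional density of $Y$ is at most 1. So (A2) holds with $M=1$. Since $aB\le1/2$, we also have $R(0)\le1$.

The model $\frac B2h_0+\frac B4(g_++g_-)$ has norm $B$. It has zero loss on types 1 and 2, and its risk is at most $a^2/32$. A model that uses neither $g_+$ nor $g_-$ vanishes on $\{T=2,W=-1\}$, so its risk is at least $(a/128)(3B/8)$. Its excess risk is therefore at least

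$$aB/512=2^{-10}B^{3/2}/\sqrt n.$$

It suffices to show that BLasso never uses $g_\pm$.

*The sample.* Call an observation *critical* if $T=3$ and $Y>0$. Let $n_1$ and $n_2$ count the observations of types 1 and 2. Let $m_\pm$ count the critical observations with $W=\pm1$; each count has mean $(1-o(1))na/8$. With probability tending to one, all labels are distinct, some observation has $T=2$ and $W=1$, and

$$n_1\ge0.9\,na,\qquad n_2\le na/50,\qquad na/10\le m_\pm\le na/7. \tag{13}$$

Fix such a sample, and fix any $\epsilon$ and $\xi$.

*The induction.* We claim that every step adds $\epsilon$ either to the coefficient of $h_0$, or to that of an $h_q$ whose label belongs to a critical observation with positive current loss. Suppose that this has held so far, and write $f_i$ for the current fitted values. Noncritical observations of type 3 then have $f_i=0$ and zero loss. Critical observations satisfy

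$$0\le f_i<Y_i+\epsilon/2. \tag{14}$$

Define the *gain* of a step as the decrease in $nL_n$ divided by $\epsilon$. Adding $\epsilon$ to the coefficient of $h_q$, $q\ge0$, has gain $u+v_q$. Here $u$ comes from the observations of type 1 and depends only on the sum $\tau$ of all coefficients. The term $v_q$ comes from the other observations and depends only on the coefficient of $h_q$. All these terms are nonnegative, and by convexity they have been nonincreasing in time.

We have $v_0\le1/n$. If $q$ is the label of a critical observation $i$, then

$$v_q=\min\{1/2,\ (Y_i-f_i)^+/\epsilon\}.$$

For all other $q\ge1$, $v_q=0$.

*No backward step is taken.* Each step so far had gain $u+\max_qv_q$, evaluated at its own time. These gains are nonincreasing, so $n\lambda^t$ equals the gain of the latest step. A backward step on $h_q$ gives up the term $u$ of the latest step and the term $v_q$ of the latest step on $h_q$. By monotonicity, their sum is at least $n\lambda^t$. So the backward step does not lower $\Gamma(\cdot;\lambda^t)$.

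*No step on $g_\pm$ is taken.* Such a step gains at most $n_2$ on type 2. On type 3, it raises the fit by $\epsilon$ for one sign of $W$ and lowers it by $\epsilon$ for the other. By (14), each lowered critical observation contributes at most $-1/2$ to the gain. Each raised critical observation contributes $\min\{1,(Y_i-f_i)^+/\epsilon\}$. Noncritical observations of type 3 contribute nothing positive. There are two cases.

If $\max_{q\ge1}v_q\le1/8$, then by (13) the gain is at most

$$na\Big(\frac1{50}+\frac1{56}-\frac1{20}\Big)<0.$$

If $\max_{q\ge1}v_q>1/8$, then $\epsilon<2a$, because critical observations have $Y_i\le a/4$. This maximum also exceeded $v_0$ at all earlier times, so $h_0$ has not been used. By (14), each coefficient in use is less than $a/2+\epsilon$. Hence

$$\tau+\epsilon\le\frac{2na}{7}\cdot\frac{5a}2+2a=\frac{5B}{28}+2a\le\frac B4 .$$

Every observation of type 1 then contributes fully to $u$, so $u=n_1\ge0.9\,na$. This exceeds the largest possible gain of a step on $g_\pm$, which is $na(1/50+1/7)$.

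*The remaining steps.* Subtracting $\epsilon$ from the coefficient of any $h_q$ has gain at most 0. Adding $\epsilon$ to that of an $h_q$ with $q\ge1$ and $v_q=0$ has gain $u$. If $u>0$, then $\tau<B/2$, so $v_0>0$ and $h_0$ is strictly better.

Thus a best step with positive gain has the claimed form. If no step has positive gain, BLasso stops. This completes the induction. $\square$
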